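\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\begin{document}

\begin{center}
{\large\bf Exact Minimax Density Estimation for Complex Surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the asymptotic minimax risk, including its constant, for estimating a Sobolev density from a survey with unequal and dependent selection. It equals Pinsker's risk at sample size $n/(\lambda b)$. The coefficient $b$ is an explicit function of the distribution of the weights and of how much the density may vary with the design variable. The factor $\lambda$ is the worst-case cost of dependence under a second order design condition, and it disappears for ignorable designs. The optimal series estimator modifies the sampling weights separately at each frequency. It can keep the usual rate when every Horvitz-Thompson series estimator with fixed shrinking coefficients loses it. For bounded relative weights and under a fourth order design condition, one data driven estimator attains all of these constants.
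\end{abstract}

\section{Introduction}
For independent and identically distributed (I.I.D.) data, the smallest possible mean integrated squared error (MISE) over a Sobolev class is known up to a factor $1+o(1)$ \citep{Pinsker80,EP82}. \citet{Ef04} obtained the constant for independent biased data with a known biasing function, and \citet{Ef13} studied adaptive estimation when independent observations are missing at random. For surveys, weighted kernel estimators were studied by \citet{BS99}, \citet{BL05}, \citet{MA19} and \citet{KV25}. These papers analyze particular estimators. \citet{CM26} gave efficiency bounds under dependent ignorable designs, but for pathwise differentiable parameters, which do not include a density.

The closest work is \citet{YLA17}, who introduced a Horvitz-Thompson (HT) orthogonal series estimator. Their consistency and normality theorems lead to a lower bound of order $N^{-2k/(2k+1)}$ for its maximal MISE, where $N$ is the population size and $k$ the smoothness. That bound involves neither the sample size nor the design, and it is not attainable.

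In this paper, we replace it by an asymptotic equality for the minimax risk over all estimators. To our knowledge, this is the first exact constant for density estimation under dependent survey designs, and its dependence on the weights is new even for Poisson sampling. The result shows when HT weighting is optimal and how much it loses otherwise. It also gives a necessary and sufficient condition on the weights for the usual rate. We then prove asymptotic normality with a corrected variance, and construct an estimator that chooses both the smoothing and the weighting from the data. Proofs are collected in the appendix.

\section{Notations}
The population $U=\{1,\dots,N\}$ carries I.I.D. pairs $(x_i,z_i)$ from a superpopulation $\xi$. The survey variable $x$ has density $f$ on $[0,1]$, and the design variable $z$ has a fixed law. A design $\cP$ is a conditional law of the sample $s\subset U$ given $(x_U,z_U)$. It is \emph{ignorable} if it depends on $z_U$ alone. Let $I_i=1\{i\in s\}$, let $\pi_i$ and $\pi_{il}$ be the inclusion probabilities, and put $d_i=1/\pi_i$ and $e_i=I_id_i-1$. The subscript $\cP$ marks moments given the population. All other moments, and the MISE, combine model and design. For a function $y(x,z)$, write $\HT(y)=N^{-1}\sum_{i\in s}d_i\,y(x_i,z_i)$.

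Let $n\le N$ be the nominal sample size, with $n\to\infty$ as $N\to\infty$. The fraction $n/N$ may tend to zero. We use two conditions.
\begin{itemize}
\item[(A1)] The $\pi_i$ are given functions of $z_U$, of the form $\pi_i=(n/N)\,p(z_i)\,q_i$. Here $p$ is a fixed function with $0<p\le B$ and $\E p(z)=1$, while $q_i\ge1/B$ and $\max_i|q_i-1|\to0$ in probability.
\item[(A2)] For every population and every $a\in\mathbb R^N$,
\[
\Var_{\cP}\Big(\sum_{i\in s}d_ia_i\Big)\le\sum_{i\in U}(\lambda d_i-1)a_i^2 .
\]
\end{itemize}
Throughout, $\lambda=\lambda_N\ge1$ is bounded, and $\cD(\lambda)$ is the set of designs with the given $\pi_i$ that satisfy (A2). Poisson sampling has $\lambda=1$, and Section 5 treats other designs. Note that $p$ need not be bounded away from zero, and that joint selection may depend on $x_U$.

Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, $\theta_j=\E\varphi_j(x)$ and $\theta_j(z)=\E[\varphi_j(x)\mid z]$. For $k>1/2$, $Q>0$ and $0\le\rho\le\infty$, let $\cF(k,Q,\rho)$ be the set of superpopulations with
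\begin{equation}\label{class}
\sum_{j\ge1}(\pi j)^{2k}\big\{\theta_j^2+\rho^{-1}\Var\theta_j(z)\big\}\le Q .
\end{equation}
For $\rho=\infty$ only $f$ is restricted, and this is the Sobolev class of \citet{YLA17}. For $\rho=1$ the bound is on the mean squared Sobolev seminorm of the conditional densities, for example of the stratum densities. The case $\rho=0$ means that $x$ and $z$ are independent. The minimax risk of a design is
\[
R(\cP)=\inf_{\tilde f}\ \sup_{\xi\in\cF(k,Q,\rho)}\MISE(\tilde f).
\]
The infimum is over all functions of $z_U$, $s$, $(x_i)_{i\in s}$ and $(\pi_{il})_{i,l\in s}$. They may depend on $\cP$, $k$, $Q$, $\rho$ and the law of $z$.

\section{Main Results}
We consider series estimators whose shrinking coefficients are functions of the design variable:
\begin{equation}\label{est}
\hat f_v(x)=1+\sum_{j\ge1}\Big\{N^{-1}\sum_{i\in s}d_i\,v_j(z_i)\varphi_j(x_i)\Big\}\varphi_j(x).
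\end{equation}
Constants $v_j=w_j$ give the estimator $\hat f_w$ of \citet{YLA17}.

Their variance formula cannot be used here, because its derivation replaces $\E_{\cP}(I_i^2)d_i^2=d_i$ by $1$. Nor is their condition $N^{-2}\sum_{i\ne l}\pi_{il}d_id_l\to1$ sufficient for consistency. It holds for the design that takes the lower or the upper half of the ordered $x_i$ with equal chances, yet $\HT(\varphi_1)$ is then close to $\pm2\sqrt2/\pi$ for uniform $f$. Under (A2), on the other hand, $\int\Var_{\cP}\hat f_w(x)\,dx\le2\lambda N^{-2}\sum_Ud_i\sum_jw_j^2$.

For a function $v(z)$, define
\[
\beta(v)^2=(1-\E v)^2+\rho\Var v ,
\]
with $\infty\cdot0=0$. The quantity $\beta(v_j)$ controls the bias at frequency $j$, and $\E(v_j^2/p)$ controls the variance. Put
\begin{equation}\label{V}
V(u)=\inf\big\{\E(v^2/p):\beta(v)\le u^k\big\},\qquad
b_\rho=\frac{(k+1)(2k+1)}{2k^2}\int_0^1V(u)\,du .
\end{equation}
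The function $V$ is nonincreasing and vanishes for $u\ge1$, where we set $v^*_u=0$.

\begin{lemma}\label{lem1}
For $0<u<1$, the infimum in (\ref{V}) is attained at $v_u^*=(1-u^k)p$ if $\rho=0$, at $v^*_u=1-u^k$ if $\rho=\infty$, and otherwise at
\begin{equation}\label{ridge}
v_u^*=c_t\,\frac{p}{p+t},\qquad c_t=\frac1{m_t+\rho(1-m_t)},\qquad m_t=\E\frac p{p+t},
\end{equation}
where $t=t(u)>0$ is the unique value for which $\beta(v_u^*)=u^k$. In all cases $0\le v_u^*\le B$. Moreover, $b_0=1$ and $b_\rho\uparrow b_\infty=\E(1/p)$ as $\rho\uparrow\infty$.
\end{lemma}

The limit $b_\infty$ is the unequal weighting effect of \citet{Kish92}. Formula (\ref{ridge}) replaces the weight $1/p$ by a multiple of $1/(p+t)$. Modified weights are familiar for estimating a mean \citep{EL00,Beaumont08}, and adding a constant to the probability appears in \citet{Kocak14}. Here the constant grows with the frequency. Coarse features of $f$ receive almost the full HT weights, and fine features receive almost equal weights.

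Write
\[
P(k,Q)=\{(2k+1)Q\}^{\frac1{2k+1}}\Big\{\frac{k}{\pi(k+1)}\Big\}^{\frac{2k}{2k+1}},\qquad
J(b)=\Big\{\frac{(k+1)(2k+1)Qn}{k\pi^{2k}b}\Big\}^{\frac1{2k+1}} .
\]
The following theorem is our main result.

\begin{theorem}\label{thm1}
Let $k>1/2$, $Q>0$ and $0\le\rho\le\infty$. Suppose that (A1) holds and $b_\rho<\infty$.
\begin{itemize}
\item[(i)] If $\limsup\,(n/N)\sup p<1$, then
\[
\sup_{\cP\in\cD(\lambda)}R(\cP)=P(k,Q)\Big(\frac{\lambda b_\rho}{n}\Big)^{2k/(2k+1)}(1+o(1)).
\]
The estimator (\ref{est}) with $v_j=v^*_{j/J}$ and $J=J(\lambda b_\rho)$ attains this bound uniformly over $\cD(\lambda)$.
\item[(ii)] If $\rho=\infty$, add to the class the restriction $\sum_j\E\theta_j(z)^2\le M$, for any fixed $M>0$. Then every sequence of ignorable designs in $\cD(\lambda)$ satisfies
\[
R(\cP)=P(k,Q)\Big(\frac{b_\rho}{n}\Big)^{2k/(2k+1)}(1+o(1)),
\]
and the same estimator with $J=J(b_\rho)$ attains this value.
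\end{itemize}
If instead $b_\rho=\infty$, then $n^{2k/(2k+1)}R(\cP)\to\infty$ for every sequence of ignorable designs.
\end{theorem}

For $\rho=\infty$, the value in (i) exceeds the lower bound in Corollary 1 of \citet{YLA17} by the factor $(2k+1)^{1/(2k+1)}(2\lambda b_\infty N/n)^{2k/(2k+1)}$. Part (ii) says that ignorable stratification and clustering affect the leading term only through the $\pi_i$. This parallels the finding of \citet{CM26} for smooth parameters. Part (i) shows that the conclusion fails once joint selection may depend on $x_U$, even when the design is known and the $\pi_i$ are unchanged.

The next corollary measures the loss from using HT weights at all frequencies.

\begin{corollary}\label{cor1}
Suppose that (A1) holds.
\begin{itemize}
\item[(i)] For every $\rho$ and every sequence of ignorable designs,
\[
\liminf\ n^{2k/(2k+1)}\inf_{\{w_j\}}\sup_{\xi\in\cF(k,Q,\rho)}\MISE(\hat f_w)\ge P(k,Q)\,b_\infty^{2k/(2k+1)} .
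\]
If $\rho<\infty$, $b_\rho<\infty$ and $p(z)$ is not almost surely constant, then $b_\rho<b_\infty$.
\item[(ii)] Let $0<\rho<\infty$. If $\Pr(p\le t)=O(t^a)$ as $t\to0$ for some $a>2k/(2k+1)$, then $b_\rho<\infty$. If $\Pr(p\le t)\asymp t^a$ with $0<a\le2k/(2k+1)$, then $b_\rho=\infty$.
\end{itemize}
\end{corollary}

For example, take an ignorable design in $\cD(\lambda)$ with probabilities proportional to a size measure that is uniform on $(0,1)$. Then $b_\infty=\infty$, so no choice of $\{w_j\}$ gives the rate $n^{-2k/(2k+1)}$. The weights (\ref{ridge}) give this rate, with the best constant, for every finite $\rho$.

We also give a corrected form of the combined limit law. In general, inclusion probabilities of low order do not imply normality \citep{Chen26}. For a density under an ignorable design, (A2) is enough.

\begin{theorem}\label{thm2}
Suppose that (A1) and (A2) hold, $p\ge1/B$, and the design is ignorable. Let $\xi\in\cF(k,Q,\infty)$ have conditional densities $f(x\mid z)$ bounded above and away from zero. Fix $x_0\in[0,1]$, and put $K(x)=\sum_{j\le J}\varphi_j(x_0)\varphi_j(x)$ and $w_j=1\{j\le J\}$. If $J/n\to0$ and $J^{2k}/n\to\infty$, then
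\[
\frac{\hat f_w(x_0)-f(x_0)}{\{N^{-2}\sum_{i\in s}d_i^2K(x_i)^2\}^{1/2}}\xrightarrow{\ L\ }N(0,1).
\]
\end{theorem}

\section{Data Driven Estimators}
The estimator in Theorem \ref{thm1} requires $k$, $Q$, $\rho$ and $\lambda$, and one must know whether the design is ignorable. We now remove these requirements. Assume $p\ge1/B$, and put $r_{il}=I_iI_l/\pi_{il}-1-e_i-e_l$. The following condition involves inclusion probabilities up to order four.
\begin{itemize}
\item[(A3)] For every population, all $\pi_{il}$ are positive, and every symmetric array $(a_{il})$ satisfies
\[
\E_{\cP}\Big(\sum_{i\ne l}a_{il}r_{il}\Big)^2\le\Lambda\,(N/n)^2\|a\|^2,\qquad \|a\|^2=\sum_{i\ne l}a_{il}^2 .
\]
\end{itemize}

Let $n\ge3$ and $\alpha=1/\log n$. Form the weight classes $Z_m=\{z:(1+\alpha)^{m-1}\le Bp(z)<(1+\alpha)^m\}$, $m=1,\dots,L$, where $L=O(\log n)$. Put $j_1=1$ and $j_{h+1}=\lceil(1+\alpha)j_h\rceil$, and use the $O(\log^2n)$ frequency blocks $\{j_h,\dots,j_{h+1}-1\}$ with $j_h\le n$. For one block $\cB$, write $\Phi=(\varphi_j)_{j\in\cB}$ and
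\[
\hat\theta^m=\HT(1_{Z_m}\Phi),\qquad
T_m=\frac1{N(N-1)}\sum_{i\ne l\in s}\frac{1_{Z_m}(z_i)\,\Phi(x_i)^\top\Phi(x_l)}{\pi_{il}} .
\]
With $\kappa=\alpha^2/n$, let $\hat v$ minimize the strictly convex quadratic
\begin{equation}\label{crit}
\Big|\sum_mv_m\hat\theta^m\Big|^2-2\sum_mv_mT_m+\kappa|\cB|\sum_mv_m^2,\qquad v\in[0,B]^L .
\end{equation}
The estimator $\hat f_D$ is (\ref{est}) with $v_j(z)=\hat v_m$ for $j\in\cB$ and $z\in Z_m$, and with $v_j=0$ beyond the last block. The criterion is a survey version of least squares cross-validation \citep{Rudemo82}. The use of blocks follows \citet{EP82} and \citet{CT01}.

\begin{theorem}\label{thm3}
Suppose that (A1)--(A3) hold with $\Lambda$ fixed, $p\ge1/B$ and $\|f\|_\infty\le F$. Then
\begin{equation}\label{oracle}
\MISE(\hat f_D)\le\inf_v\Big\{\MISE(\hat f_v)+\kappa\sum_{j,m}v_j(Z_m)^2\Big\}+\frac{C\log^5n}n ,
\end{equation}
where $C$ depends only on $B$, $F$, $\Lambda$ and $\sup\lambda_N$. The infimum is over arrays with values in $[0,B]$ that are constant on blocks and weight classes and vanish beyond the last block.

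Consequently, for all $k>1/2$, $Q>0$ and $0\le\rho\le\infty$, the estimator $\hat f_D$ attains the bounds in both parts of Theorem \ref{thm1}, uniformly over the designs there that satisfy (A3). The value in part (i) is unchanged by imposing (A3) if $\Lambda\ge C_0\lambda^2B^4$, where $C_0$ is an absolute constant.
\end{theorem}

Only the fitted coefficients need to be released. Projecting $\hat f_D$ onto the convex set of densities does not increase its error.

\section{Sampling Designs}
Condition (A1) covers sampling proportional to a bounded size measure, where $q_i=N/\sum_lp(z_l)$. It also covers finitely many strata with allocations $n_h=\lceil nN_hp_h/N\rceil$. The other two conditions can be checked as follows.

\begin{proposition}\label{prop1}
\begin{itemize}
\item[(i)] A fixed-size design with $\pi_{il}\le\pi_i\pi_l$ for $i\ne l$ satisfies (A2) with $\lambda=2$.
\item[(ii)] Put $\sigma_i=\pi_i(1-\pi_i)$ and $S=\sum_U\sigma_i$. If $S\to\infty$ and $\pi_i\pi_l-\pi_{il}=(1+o(1))\sigma_i\sigma_l/S$, uniformly in pairs and populations, then (A2) holds with $\lambda=1+o(1)$.
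\item[(iii)] Suppose that (A1) holds and $p\ge1/B$. If, uniformly in populations and distinct indices, the design means of products of two, three and four of the $e_i$ are $O(n^{-1})$, $O(n^{-1})$ and $O(n^{-2})$, then (A2) and (A3) hold for large $N$ with fixed $\lambda$ and $\Lambda$.
\end{itemize}
\end{proposition}

The condition in (ii) is that of \citet{Hajek64}. The bounds in (iii) follow from conditions (C2)--(C4) of \citet{BLR17}, who discuss their validity for simple random, stratified and rejective sampling.

\section{Conclusion}
We obtained the exact minimax MISE for survey samples and a data driven estimator that attains it. HT weighting is optimal when only the marginal density is restricted. When the conditional densities are smooth as well, unequal weights should be flattened as the frequency grows. Our least favourable design for $\lambda>1$ has a random size, and we have not shown that a fixed-size design can replace it. Adaptation with $p$ not bounded away from zero is also left open.

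\section*{Appendix}

\subsection*{Proof of Lemma 1}
The case $\rho=\infty$ is immediate, and the case $\rho=0$ follows from $(\E v)^2\le\E(v^2/p)$. Since $\int_0^1(1-u^k)^2du=2k^2/\{(k+1)(2k+1)\}$, these give $b_\infty$ and $b_0$.

Let $0<\rho<\infty$ and $v=c_tp/(p+t)$. Then
\begin{equation}\label{lagr}
\rho t\,v/p=(1-\E v)-\rho(v-\E v),
\end{equation}
because both sides equal $\rho(c_t-v)$. If $\beta(v')\le\beta(v)$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{dual}
\rho t\,\E\{(1-v')v/p\}=(1-\E v')(1-\E v)+\rho\Cov(v',v)\le\beta(v)^2,
\end{equation}
with equality for $v'=v$. Hence $\E\{(v'-v)v/p\}\ge0$, and so $\E(v'^2/p)\ge\E(v^2/p)+\E\{(v'-v)^2/p\}$. Thus $v$ is the unique minimizer at the level $\beta(v)$. By (\ref{lagr}), $v$ determines $t$, so the continuous map $t\mapsto\beta(v)$ is injective. It tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$. Therefore $t(u)$ exists and is continuous and increasing. Also $v\le B$, since $c_t\le1/m_t\le B+t$ and $p/(p+t)\le B/(B+t)$.

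Clearly $V(u)$ is nondecreasing in $\rho$. As $\rho\to\infty$, we have $\Var v_u^*\to0$ and $\E v_u^*\ge1-u^k$. Fatou's lemma along a subsequence gives $V(u)\to(1-u^k)^2\E(1/p)$, and monotone convergence gives $b_\rho\uparrow b_\infty$. \qed

\medskip
We record a consequence for $\rho<\infty$. Put $h_u=v_u^*/p$ and $G(u)=\E h_u-V(u)$. By (\ref{dual}), $G(u)=u^{2k}/(\rho t)$ if $\rho>0$, while $G(u)=u^k(1-u^k)$ if $\rho=0$. So $V$ and $G$ are positive and continuous on $(0,1)$. The functions $h_u$ are uniformly bounded for $u\ge\delta>0$, and by (\ref{lagr}), or directly if $\rho=0$,
\begin{equation}\label{norm}
(\E h_u)^2+\rho^{-1}\Var h_u=G(u)^2/u^{2k}.
\end{equation}

\subsection*{Proof of Theorem 1}
Elementary calculus shows that
\begin{equation}\label{min}
\min_{J>0}\Big\{Q(\pi J)^{-2k}+\frac bn\,\frac{2k^2J}{(k+1)(2k+1)}\Big\}=P(k,Q)(b/n)^{2k/(2k+1)}=\frac bn\,\frac{kJ(b)}{k+1},
\end{equation}
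with the minimum at $J(b)$. For bounded $y$, $\HT(y)$ is unbiased for $\E y$. Adding the model variance $N^{-1}\Var y$ to the bound from (A2) gives
\begin{equation}\label{basic}
\Var\HT(y)\le\lambda N^{-2}\,\E\sum_Ud_i\,y(x_i,z_i)^2\le\frac{\lambda B}n\,\E(y^2/p).
\end{equation}

\begin{lemma}\label{lem2}
Let $J\to\infty$ and $b_\rho<\infty$. Let the functions $v_j$ take values in $[0,B]$, vanish for $j>2J$, and satisfy $\beta(v_j)\le(j/J)^k$ for all $j$. Suppose that
\begin{equation}\label{ui}
\lim_{A\to\infty}\limsup_N\ J^{-1}\sum_j\E(v_j^2/p-A)_+=0 .
\end{equation}
Then, uniformly over $\cF(k,Q,\rho)$ and $\cD(\lambda)$,
\[
\MISE(\hat f_v)\le Q(\pi J)^{-2k}+\frac\lambda n\Big\{\sum_j\E(v_j^2/p)+o(J)\Big\}.
\]
In the setting of Theorem \ref{thm1}(ii), the factor $\lambda$ can be omitted.
\end{lemma}

\begin{proof}
The bias at frequency $j$ is $(\E v_j-1)\theta_j+\Cov(v_j,\theta_j(z))$. Its square is at most $\beta(v_j)^2\{\theta_j^2+\rho^{-1}\Var\theta_j(z)\}$. By (\ref{class}), the squared biases sum to at most $Q(\pi J)^{-2k}$.

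Fix $\delta>0$. We can write $v_j^2/p=\omega_j+\omega_j'$ with nonnegative terms, $\omega_j\le C_\delta$, and $\sum_j\E\omega_j'\le\delta J$ for large $N$. For $\rho<\infty$ take $\omega_j=\min(v_j^2/p,A)$ with $A$ large. For $\rho=\infty$ the $v_j$ are constants and $\E(1/p)<\infty$, and we take $\omega_j=v_j^2\min(1/p,A)$. By (A1), $\E\max_i|1/q_i-1|\to0$. Since $\varphi_j^2=1+2^{-1/2}\varphi_{2j}\le2$,
\begin{equation}\label{diag}
\frac n{N^2}\sum_j\E\sum_Ud_iv_j(z_i)^2\varphi_j(x_i)^2\le\sum_j\E(v_j^2/p)+\sum_{j\le2J}|\E(\omega_j\varphi_{2j})|+2B\delta J+o(J).
\end{equation}
The second sum on the right is $O(\sqrt J)$. For $\rho<\infty$, this follows from $|\E(\omega_j\varphi_{2j})|\le C_\delta\E|\theta_{2j}(z)|$ and $\sum_j\E\theta_j(z)^2\le\max(1,\rho)Q$. For $\rho=\infty$, it follows from Bessel's inequality, because the measure $\E[\min(1/p,A);x\in\cdot\,]$ has a density at most $Af$. Now use (\ref{basic}) and let $\delta\to0$.

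Under an ignorable design, the $x_i$ are independent given $(z_U,s)$, with their conditional laws given $z_i$. Hence
\[
\Var\HT(v_j\varphi_j)\le N^{-2}\E\sum_Ud_iv_j(z_i)^2\varphi_j(x_i)^2+\Var\HT\{v_j\theta_j(\cdot)\}.
\]
The first terms are summed by (\ref{diag}). By (\ref{basic}), the last terms sum to at most $(\lambda B/n)\{C_\delta\sum_j\E\theta_j(z)^2+2\delta J\}$. As $\delta$ is arbitrary, this contribution is $o(J/n)$.
\end{proof}

\noindent\emph{Upper bounds.} Take $v_j=v^*_{j/J}$. As $V$ is nonincreasing, $\sum_j\E(v_j^2/p)\le J\int_0^1V$. For $\rho=\infty$, (\ref{ui}) holds because $v_j^2/p\le1/p$. For $\rho<\infty$, the functions $v_j^2/p$ with $j\ge\delta J$ are uniformly bounded, and the others have total mean at most $J\int_0^\delta V$, so (\ref{ui}) holds again. Lemma \ref{lem2} and (\ref{min}) give both upper bounds.

\medskip\noindent\emph{Lower bounds.} We use the van Trees inequality \citep{GL95}, as \citet{BeL95} did for Gaussian sequences. The additional ingredients are a prior built from the functions $h_u$ and a design that imitates it. Let $\rho<\infty$, allowing $b_\rho=\infty$. Steps 1--4 treat part (i).

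\medskip\noindent\emph{Step 1: the prior.} Fix $0<\delta<1/2$, put $\varepsilon^2=\lambda/n$, and define $J\asymp n^{1/(2k+1)}$ by
\begin{equation}\label{J}
(\pi J)^{2k}J\varepsilon^2\int_\delta^{1-\delta}G=(1-\delta)Q .
\end{equation}
Below, $j$ ranges over the integers in $[\delta J,(1-\delta)J]$, and $h_j,V_j,G_j$ denote values at $u=j/J$. The functions $\psi_j(x,z)=V_j^{-1/2}h_j(z)\varphi_j(x)$ are uniformly bounded.

Let $\zeta_j,\zeta_j'$ be I.I.D. with a symmetric, smooth, compactly supported density having variance $1$, fourth moment at most $4$, and Fisher information at most $1+\delta$. A normal density multiplied by the square of a wide smooth cutoff, then normalized and rescaled, has these properties. Put
\[
\vartheta_j=\varepsilon(V_j/G_j)^{1/2}\zeta_j,\qquad\gamma_j=\tau\zeta_j',\qquad\tau^2=(1-\delta)(\lambda-1)/n,
\]
and let $g=\sum_j\vartheta_j\psi_j$ and $\gamma=\sum_j\gamma_j\psi_j$. Since $k>1/2$, both functions are uniformly $O(Jn^{-1/2})=o(1)$. Thus $f(x\mid z)=1+g(x,z)$ defines a superpopulation, for which
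\begin{equation}\label{target}
\theta_j=\vartheta_jV_j^{-1/2}(V_j+G_j).
\end{equation}
By (\ref{norm}), the left side of (\ref{class}) equals $(\pi J)^{2k}\varepsilon^2\sum_jG_j\zeta_j^2$. By (\ref{J}) and Chebyshev's inequality, it tends to $(1-\delta)Q$ in probability. So the superpopulation lies in $\cF(k,Q,\rho)$ with probability tending to one.

\medskip\noindent\emph{Step 2: the design.} We have $\E(ph_j^2)=V_j$ and $J/N\to0$. By (A1), Chebyshev's inequality and a union bound, there are events $E_1$ depending on $z_U$, with probability tending to one, on which
\begin{equation}\label{E1}
q_i=1+o(1),\qquad\sum_U\pi_ih_j(z_i)^2/V_j=n(1+o(1)),
\end{equation}
uniformly in $i$, $j$ and $z_U$. On $E_1$ the $\pi_i$ are bounded away from one. There we define an auxiliary design $\cP^\circ$: draw $\gamma$, and then select the units independently with probabilities $\pi_i\{1+\gamma(x_i,z_i)\}$. The draw of $\gamma$ is part of the design's randomization and is not observed.

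Let $\Psi_i=(\psi_j(x_i,z_i))_j$ and $\Gamma=\sum_U\pi_i\Psi_i\Psi_i^\top$. The design $\cP^\circ$ has first order probabilities $\pi_i$, and
\begin{equation}\label{pairs}
\pi_{il}=\pi_i\pi_l(1+\tau^2\Psi_i^\top\Psi_l).
\end{equation}
Consequently
\[
\Var_{\cP^\circ}\Big(\sum_sd_ia_i\Big)\le\sum_U(d_i-1)a_i^2+\tau^2\Big|\sum_Ua_i\Psi_i\Big|^2\le\sum_U\big\{(1+\tau^2\|\Gamma\|_{\rm op})d_i-1\big\}a_i^2 .
\]
So (A2) holds on $E_2=E_1\cap\{\|\Gamma\|_{\rm op}\le n/(1-\delta)\}$. Let $\cP^*$ be $\cP^\circ$ for populations in $E_2$, and Poisson sampling for all others. Then $\cP^*\in\cD(\lambda)$, and $\cP^*$ does not depend on $g$.

Given $g$ and $z_U\in E_1$, orthonormality of the $\varphi_j$ and (\ref{E1}) show that the mean of $\Gamma$ has operator norm at most $n(1+o(1))$. The variances of its entries sum to $O(J^2\sum_U\pi_i^2)=O(J^2n)=o(n^2)$. Hence $\Pr(E_2)\to1$, uniformly in $g$.

\medskip\noindent\emph{Step 3: the Bayes risk under $\cP^\circ$.} Condition on $z_U\in E_1$. By (\ref{pairs}), the $\pi_{il}$ of sampled pairs are functions of the other data. Given $(g,\gamma)$, the units are independent. Unit $i$ is observed at $x$ with subdensity $\pi_i(1+g)(1+\gamma)$, and is unobserved with probability $1-\pi_i(1+\int g\gamma\,dx)$, which is bounded away from zero.

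Put $c=1-1/\lambda$ and differentiate in the direction $\partial=\partial/\partial\vartheta_j-c\,\partial/\partial\gamma_j$. The subdensity has derivative
\[
\pi_i\psi_j\{(1+\gamma)-c(1+g)\}=\pi_i\psi_j(\lambda^{-1}+o(1)),
\]
and the probability of not being observed has derivative $o(\pi_i)$. By (\ref{E1}), the Fisher information in this direction is $n(\lambda^{-2}+o(1))$, uniformly. The information of the prior in this direction is at most
\[
(1+\delta)\Big\{\frac{G_j}{\varepsilon^2V_j}+\frac{n(\lambda-1)}{(1-\delta)\lambda^2}\Big\}.
\]
When $\lambda=1$, the parameter $\gamma$ is absent and the same bounds hold.

Let $\ell$ be the joint density of parameters and data. For any bounded estimator $\tilde\vartheta_j$, integration by parts gives $\E\{(\tilde\vartheta_j-\vartheta_j)\,\partial\log\ell\}=1$, and $\E(\partial\log\ell)^2$ is the sum of the mean Fisher information and the prior information. Since $n\lambda^{-2}+n(\lambda-1)\lambda^{-2}=\varepsilon^{-2}$, the Cauchy-Schwarz inequality yields
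\[
\E(\tilde\vartheta_j-\vartheta_j)^2\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\frac{\varepsilon^2V_j}{V_j+G_j}.
\]
By (\ref{target}), the Bayes risk for $\theta_j$ is at least the same factor times $\varepsilon^2(V_j+G_j)$. Summing over $j$ and using (\ref{J}), the Bayes MISE is at least
\begin{equation}\label{bayes}
\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\Big\{\varepsilon^2J\int_\delta^{1-\delta}V+(1-\delta)Q(\pi J)^{-2k}\Big\}.
\end{equation}

\noindent\emph{Step 4: return to $\cP^*$.} Given any estimator, project each of its cosine coefficients onto the smallest interval containing the prior support of that coefficient. This does not increase the loss under the prior, and it makes the loss at most $C_\delta J\varepsilon^2$ surely. The experiments under $\cP^*$ and $\cP^\circ$ coincide on $E_2$. Discarding the complement of $E_2$, and the event that (\ref{class}) fails, therefore changes the Bayes risk by $o(J\varepsilon^2)$. So (\ref{bayes}) is a lower bound for $R(\cP^*)$. Bound the braces below by their minimum over $J$, apply (\ref{min}), and let $\delta\to0$. This proves (i) for $\rho<\infty$.

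\medskip\noindent\emph{Step 5: the remaining cases.} For a given ignorable design, use Step 1 with $\varepsilon^2=1/n$ and without $\gamma$. Given $z_U$, the law of $s$ and the $\pi_{il}$ do not depend on $g$. On $E_1$, the information for $\vartheta_j$ is
\[
\sum_U\pi_i\int\frac{\psi_j(x,z_i)^2}{1+g(x,z_i)}\,dx=n(1+o(1)).
\]
The arguments of Steps 3 and 4 then give (\ref{bayes}) with $\varepsilon^2=1/n$. Letting $\delta\to0$ proves the lower bound in (ii), and the last assertion of the theorem when $\int_0^1V=\infty$.

Finally, $\cF(k,Q,\infty)$ contains $\cF(k,Q,\rho)$ for every finite $\rho$, and our priors satisfy $\sum_j\E\theta_j(z)^2\le M$ for large $N$. Since $b_\rho\uparrow b_\infty$, all the lower bounds extend to $\rho=\infty$. \qed

\subsection*{Proof of Corollary 1}
(i) Fix $0<b<b_\infty$ and $0<\delta<1$, and put $J=J(b)$. Let $x$ be independent of $z$, with $\theta_j^2=(1-\delta)(b/n)\{(J/j)^k-1\}$ for $\delta J\le j<J$ and $\theta_j=0$ otherwise. Then $f=1+o(1)$ uniformly, and the left side of (\ref{class}) tends to $(1-\delta)Q$.

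By (A1) and Fatou's lemma, $\liminf nN^{-2}\E\sum_Ud_i\ge b_\infty$. Conditioning on $(z_U,s)$ gives $\Var\HT(\varphi_j)\ge N^{-2}\E\sum_Ud_i\cdot\Var\varphi_j(x)\ge b/n$ for large $N$. Minimizing over each $w_j$,
\[
\MISE(\hat f_w)\ge\sum_j\frac{\theta_j^2\,b/n}{\theta_j^2+b/n}\ge(1-\delta)\frac{bJ}n\Big(\frac k{k+1}-\delta-o(1)\Big).
\]
Use (\ref{min}), and let $\delta\to0$ and $b\uparrow b_\infty$. For the strict inequality, the constant $1-u^k$ is feasible in (\ref{V}), while for $\rho<\infty$ the unique minimizer is not constant.

(ii) We may assume $a<1$. As $t\to0$, we have $c_t\to1$, and (\ref{ridge}) gives
\[
u^{2k}=c_t^2\Big\{\rho^2(1-m_t)^2+\rho\Var\frac t{p+t}\Big\}\asymp\E\frac{t^2}{(p+t)^2},\qquad V(u)\asymp\E\frac p{(p+t)^2}.
\]
If $\Pr(p\le t)=O(t^a)$, integration by parts bounds these by $O(t^a)$ and $O(t^{a-1})$. Hence $V(u)=O(u^{-2k(1-a)/a})$. If $\Pr(p\le t)\asymp t^a$, the event $\{c't<p\le t\}$ with $c'$ small gives the reverse bounds. The function $u^{-2k(1-a)/a}$ is integrable at zero exactly when $a>2k/(2k+1)$. \qed

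\subsection*{Proof of Theorem 2}
The Dirichlet kernel formula gives $|K|\le2J$, $\int K^2\asymp J$ and $\int|K|=O(\log J)$. Hence $\mu(z)=\E[K(x)\mid z]=O(\log J)$ and $\Var(K(x)\mid z)\asymp J$, uniformly in $z$. Write
\[
\hat f_w(x_0)-f(x_0)=\HT(K-\mu)+\{\HT(\mu)-\E\mu\}-\sum_{j>J}\theta_j\varphi_j(x_0).
\]
The second term is $O_p(n^{-1/2}\log J)$ by (\ref{basic}), and the third is $O(J^{1/2-k})$. Both are negligible against $(J/n)^{1/2}$.

The quantity $N^{-2}\sum_sd_i^2$ has design mean $(b_\infty+o_p(1))/n$, and design variance $O(n^{-3})$ by (A2). Given $(z_U,s)$, the first term is therefore a sum of independent centered variables whose total variance $W$ is of exact order $J/n$, with probability tending to one. Each summand is $O(J/n)=o(W^{1/2})$, so Lindeberg's theorem applies conditionally. The square of the denominator has conditional mean $W+O_p(n^{-1}\log^2J)$ and conditional variance $O_p\{(J/n)^3\}$. Its ratio to $W$ thus tends to one in probability. \qed

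\subsection*{Proof of Proposition 1}
Put $y_i=d_ia_i$, so that $\sum\sigma_iy_i^2=\sum(d_i-1)a_i^2$.

(i) For a fixed size, $\sum_{l\ne i}(\pi_i\pi_l-\pi_{il})=\sigma_i$. The variance in (A2) equals $\frac12\sum_{i\ne l}(\pi_i\pi_l-\pi_{il})(y_i-y_l)^2$, which is at most $2\sum\sigma_iy_i^2$.

(ii) The variance is at most
\[
\sum\sigma_iy_i^2+S^{-1}\sum\sigma_i^2y_i^2+o(1)S^{-1}\Big(\sum\sigma_i|y_i|\Big)^2\le(1+o(1))\sum\sigma_iy_i^2 .
\]

(iii) Put $D=B^2N/n\ge\max d_i$ and $c_{il}=\E_{\cP}(e_ie_l)$. Condition (A2) follows from $\sum_{i\ne l}|c_{il}a_ia_l|\le C(N/n)\sum a_i^2$ whenever $d_i\ge c'N/n$ for all $i$. For smaller weights we use the higher moments. Since $e_i$ takes only the values $-1$ and $d_i-1$,
\begin{equation}\label{square}
e_i^2=(d_i-2)e_i+d_i-1 .
\end{equation}
In general, the Cauchy-Schwarz inequality gives $\sum_{i\ne l}|c_{il}a_ia_l|\le Cn^{-1}\sum_U\pi_i\sum_Ud_ia_i^2$. Thus (A2) holds with a fixed $\lambda$ as soon as $\sum_U\pi_i=O(n)$ uniformly in populations, which we take as part of the meaning of $n$ being the nominal sample size.

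For (A3), expand $\E_{\cP}(\sum_{i\ne l}a_{il}e_ie_l)^2$ and apply (\ref{square}). The terms with two, three and four distinct indices contribute at most constant multiples of
\[
D^2\|a\|^2,\qquad\frac Dn\sum_i\Big(\sum_{l\ne i}|a_{il}|\Big)^2,\qquad\frac1{n^2}\Big(\sum_{i\ne l}|a_{il}|\Big)^2 ,
\]
and each is $O(D^2\|a\|^2)$. Next,
\[
r_{il}=\frac{e_ie_l}{1+c_{il}}-\frac{c_{il}}{1+c_{il}}(1+e_i+e_l),\qquad\E_{\cP}r_{il}=0 .
\]
Hence, for any design with (A2), $|c_{il}|\le1/2$ and $\Var_{\cP}(\sum_{i\ne l}a_{il}e_ie_l)\le H\|a\|^2$ for all symmetric $a$,
\begin{equation}\label{four}
\E_{\cP}\Big(\sum_{i\ne l}a_{il}r_{il}\Big)^2\le\Big\{8H+32\lambda D\max_i\sum_{l\ne i}c_{il}^2\Big\}\|a\|^2 .
\end{equation}
Here $H=O(D^2)$ and $\sum_{l\ne i}c_{il}^2=O(N/n^2)$, which proves (A3). \qed

\subsection*{Proof of Theorem 3}
\emph{Step 1: expansion of $T_m$.} Fix a block. Put $\theta^m=\E\hat\theta^m$, $\theta=\sum_m\theta^m$, $\eta^m=\hat\theta^m-\theta^m$ and $\eta=\sum_m\eta^m$. Let
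\[
K_{il}=\tfrac12\{1_{Z_m}(z_i)+1_{Z_m}(z_l)\}\Phi(x_i)^\top\Phi(x_l).
\]
Then $\E K_{il}^2\le F^2|\cB|$ and $\E K_{il}=\theta^\top\theta^m$. The conditional mean of $K_{il}$ given unit $i$ is $\bar K_i=\frac12\Phi(x_i)^\top\{1_{Z_m}(z_i)\theta+\theta^m\}$. Substituting $I_iI_l/\pi_{il}=1+e_i+e_l+r_{il}$ gives
\begin{equation}\label{T}
T_m=\theta^\top\hat\theta^m+\eta^\top\theta^m+Y_m,
\end{equation}
where
\[
N(N-1)Y_m=\sum_{i\ne l}(K_{il}-\bar K_i-\bar K_l+\E K_{il})+2\sum_ie_i\sum_{l\ne i}(K_{il}-\bar K_i)+\sum_{i\ne l}r_{il}K_{il}.
\]
Let $D=B^2N/n$. By orthogonality, (A2) and (A3), the three terms have second moments at most $N(N-1)F^2|\cB|$ times $2$, $4\lambda D$ and $\Lambda(N/n)^2$, respectively. Thus $\E Y_m^2\le C|\cB|/n^2$.

\medskip\noindent\emph{Step 2: the oracle inequality.} Write $\hat\theta(v)=\sum_mv_m\hat\theta^m$, and define $\theta(v)$ and $\eta(v)$ likewise. By (\ref{T}), the criterion (\ref{crit}) equals
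\[
|\hat\theta(v)-\theta|^2+\kappa|\cB||v|^2-2\eta^\top\theta(v)-2v^\top Y-|\theta|^2 .
\]
Take $v\in[0,B]^L$ and put $\Delta=\hat v-v$. Since $\hat v$ minimizes a quadratic over a convex set, the criterion at $v$ exceeds its value at $\hat v$ by at least $|\hat\theta(\Delta)|^2+\kappa|\cB||\Delta|^2$.

Let $\Pi$ be the orthogonal projection onto the span of $\theta^1,\dots,\theta^L$, and put $X=\sum_m|\Pi\eta^m|$. Then
\[
2\eta^\top\theta(\Delta)=2(\Pi\eta)^\top\hat\theta(\Delta)-2(\Pi\eta)^\top\Pi\eta(\Delta)\le|\hat\theta(\Delta)|^2+(1+2B)X^2 .
\]
Also $2\Delta^\top Y\le\kappa|\cB||\Delta|^2+|Y|^2/(\kappa|\cB|)$. Therefore
\[
|\hat\theta(\hat v)-\theta|^2\le|\hat\theta(v)-\theta|^2+\kappa|\cB||v|^2+(1+2B)X^2+|Y|^2/(\kappa|\cB|).
\]
The projection $\Pi$ is nonrandom and has rank at most $L$, so (\ref{basic}) gives $\E X^2\le L^3\lambda B^2F/n$. By Step 1, the last term has mean at most $CL/(\alpha^2n)$. Both are $O(n^{-1}\log^3n)$. Summing over the blocks proves (\ref{oracle}).

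\medskip\noindent\emph{Step 3: the constants.} The densities in $\cF(k,Q,\rho)$ are uniformly bounded because $k>1/2$. Let $J$ be as in the relevant part of Theorem \ref{thm1}. For $j$ in the block starting at $j_h$, let $v_j$ be the conditional mean of $v^*_{j_h/J}$ given the weight class. Averaging preserves the mean and does not increase the variance, so $\beta(v_j)\le(j/J)^k$.

Within a class, $v_u^*$ varies by a factor of at most $1+\alpha$. Since also $j<(1+\alpha)j_h$,
\[
\sum_j\E(v_j^2/p)\le(1+\alpha)^2\sum_jV\Big(\frac j{(1+\alpha)J}\Big)\le(1+\alpha)^3J\int_0^1V .
\]
Condition (\ref{ui}) holds because $v_j^2/p\le B^3$. The penalty in (\ref{oracle}) is $O(\kappa LJ)=o(J/n)$, and $\log^5n=o(J)$. Lemma \ref{lem2} and (\ref{min}) now give both bounds.

\medskip\noindent\emph{Step 4: the design $\cP^*$ satisfies (A3).} For Poisson sampling, $r_{il}=e_ie_l$ and $\Lambda=2B^4$ suffices. On $E_2$, let $\Psi$ be the matrix with rows $\Psi_i^\top$. Since $D\pi_i\ge1$, we have $\tau^2\|\Psi\|_{\rm op}^2\le\tau^2D\|\Gamma\|_{\rm op}\le\lambda D$. Write $e=e^\circ+\tau\Psi\zeta'$. Given $\zeta'$, the coordinates of $e^\circ$ are independent and centered, with variances at most $2D$. For symmetric $a$ with zero diagonal,
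\[
e^\top ae=e^{\circ\top}ae^\circ+2\tau e^{\circ\top}a\Psi\zeta'+\tau^2\zeta'^\top\Psi^\top a\Psi\zeta' .
\]
The three design variances are at most $8D^2\|a\|^2$, $8\lambda D^2\|a\|^2$ and $3\lambda^2D^2\|a\|^2$, where the last uses $\E\zeta_j'^4\le4$. So we may take $H=57\lambda^2D^2$. By (\ref{pairs}), $c_{il}=O(J/n)=o(1)$ and $\sum_{l\ne i}c_{il}^2\le\tau^4\|\Psi\|_{\rm op}^2|\Psi_i|^2=o(D)$. Inequality (\ref{four}) gives (A3) with $\Lambda=C_0\lambda^2B^4$ for large $N$. \qed

\end{document}
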